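\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newproof{proof}{Proof}

\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}
\begin{frontmatter}

\title{The Jordan Forms along an Eigenvalue Shift and the Scores of a Tournament}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brauer's eigenvalue shift, and its extension to a Jordan block by Chiang and Lin, have the form $A+(\lambda-\lambda_0)E$, where $E$ does not depend on the target $\lambda$. We ask how the Jordan form of the shifted eigenvalue can vary with the target, allowing every $E$ that moves $m$ copies of $\lambda_0$ to $\lambda$ and fixes the other eigenvalues. Let $A$ be a complex $n\times n$ matrix and let $\lambda_0$ have geometric multiplicity one. We give a necessary and sufficient condition for a family of Jordan forms, one for each target outside the spectrum of $A$, to arise from a single $E$. The condition is that the breaks in the Jordan chain fit into the gaps between the scores of $m$ players in a tournament with $n$ players. It depends neither on the positions of the targets nor on the rest of the Jordan form of $A$. We deduce sharp bounds on how often the eigenvalue can become derogatory, and we show that triangular shifts do not produce all the possible families.
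\end{abstract}

\end{frontmatter}

\section{Introduction}

An eigenvalue shift moves an unwanted eigenvalue of a matrix and leaves the others in place. It is used for deflation and for accelerating iterations, for instance those for algebraic Riccati equations~\cite{GIM}. The basic example is due to Brauer~\cite{Brauer}.

\begin{Theorem}{\bf (Brauer).}
Suppose that $Av=\lambda_0v$ and $y^\top v=1$. For every $\lambda\in\C$, the spectrum of $A+(\lambda-\lambda_0)vy^\top$ is obtained from that of $A$ by changing one copy of $\lambda_0$ to $\lambda$.
\end{Theorem}

Chiang and Lin~\cite{CL} extended this to an eigenvalue with one Jordan block of any size. They use half of the right Jordan chain and half of the left one, and they observe that the block may break into smaller blocks after the shift. Other extensions treat matrix polynomials~\cite{BM}, structured matrices~\cite{GA}, and rank one updates by generalized eigenvectors~\cite{Zhang}.

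In~\cite{Brauer} and~\cite{CL}, one matrix $E$ serves all targets $\lambda$. We take this property as a definition. Throughout the paper, $A\in\C^{n\times n}$ has an eigenvalue $\lambda_0$ of \emph{geometric multiplicity one}, and
\[
\det(xI-A)=(x-\lambda_0)^m q(x),\qquad m\geq1,
\]
where $q$ is a polynomial. We allow $q(\lambda_0)=0$, in which case only a part of the block is moved. A matrix $E\in\C^{n\times n}$ is an \emph{$m$-fold shift} if $A_\lambda:=A+(\lambda-\lambda_0)E$ satisfies
\begin{equation}\label{eq:def}
\det(xI-A_\lambda)=(x-\lambda)^m q(x)\qquad\mbox{for all }\lambda\in\C .
\end{equation}
Let $\Omega=\C\setminus\sigma(A)$. For $\lambda\in\Omega$, the sizes of the Jordan blocks of $A_\lambda$ at $\lambda$ form a partition $\nu_E(\lambda)$ of $m$. We call the function $\nu_E$ the \emph{Jordan profile} of the shift.

For example, let $A$ be the nilpotent Jordan block $J_4(0)$, and let $E$ be upper bidiagonal with unit diagonal and superdiagonal $(-1,-\frac12,-\frac13)$. The profile is $(3,1)$, $(2,2)$, $(3,1)$ at $\lambda=1,2,3$, and it is $(4)$ elsewhere. Each link of the chain breaks once. But $A$ and $E$ need not be simultaneously triangularizable, and the other eigenvalues of $A$ can take part. This leads to our question: \emph{which functions are Jordan profiles?}

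We answer it in Theorem~\ref{thm:main}. For each target $\lambda\in\Omega$, cut the chain $1,\ldots,m$ into consecutive pieces whose lengths are dominated by the desired partition $\nu(\lambda)$. Then $\nu$ is a profile if and only if the cuts can be chosen so that, for the scores $s_1\leq\cdots\leq s_m$ of some $m$ players in a round-robin tournament with $n$ players, the link between $i$ and $i+1$ is cut at most $s_{i+1}-s_i$ times. The scores measure how the Jordan chain moves with the target, and they can be prescribed together with the profile. If $A$ is nonderogatory, then $E$ can be taken of rank $m$, as in~\cite{CL}.

Condition~\eqref{eq:def} is a case of the property~L of Motzkin and Taussky~\cite{MT}, and the closest earlier work concerns matrix polynomials with a given spectral curve. Beauville~\cite{B90} described these by line bundles on the curve, and related line bundles without sections on a nodal curve to orientations of a graph~\cite{B77}. Izosimov~\cite{Iz} describes the isospectral variety of a nodal curve by such orientations. For $n$ lines in general position, they are tournaments. The curve~\eqref{eq:def} contains an $m$-fold line, so it is not nodal when $m>1$.

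For $m=n$, our question concerns pencils of nilpotent matrices. Charbonnel and Moreau~\cite{CM} found the dimension of the variety of these pencils, and spaces of nilpotent matrices of constant rank are studied in~\cite{CRT}. The degrees of the kernels of the powers of a nilpotent field, which give our scores, are standard invariants of the global nilpotent cone and are used to describe its components~\cite{Laumon,BF,Hit}. To our knowledge, these works do not determine which Jordan forms can occur together in one pencil. We borrow from~\cite{B90} the idea of twisting by a line bundle, but our proofs use only matrices of rational functions.

The paper is arranged as follows. Section~2 contains two combinatorial lemmas. In Section~3 we attach a tournament to every shift, and in Section~4 we construct a shift from a tournament. Section~5 gives consequences and examples. Section~6 states some open problems.

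\section{Cut Sets and Tournament Scores}

The \emph{type} of a nilpotent matrix is the partition formed by the sizes of its Jordan blocks. For partitions $\kappa$ and $\nu$ of $m$, write $\kappa\trianglelefteq\nu$ if $\kappa_1+\cdots+\kappa_j\leq\nu_1+\cdots+\nu_j$ for all $j$. Equivalently, each power of a matrix of type $\kappa$ has rank at most that of the same power of a matrix of type $\nu$.

A \emph{cut set} is a subset $D$ of $\{1,\ldots,m-1\}$. Cutting the list $1,\ldots,m$ after each element of $D$ gives $|D|+1$ pieces, whose lengths form a partition $\pi(D)$. We say that $D$ is \emph{compatible} with $\nu$ if $\pi(D)\trianglelefteq\nu$. In this case $\nu$ has at most $|D|+1$ parts, and $D$ meets every set of $\nu_1$ consecutive integers in $\{1,\ldots,m-1\}$.

The first lemma is a special case of the known description of extensions of nilpotent operators~\cite[Chapter~II]{Mac}. We include a short proof.

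\begin{Lemma}\label{lem:cut}
Let $\nu$ be a partition of $m$.
\begin{itemize}
\item[(a)] If $X$ is strictly upper triangular of type $\nu$, then $\{i:X_{i,i+1}=0\}$ is compatible with $\nu$.
\item[(b)] If $D$ is compatible with $\nu$, then there is a strictly upper triangular $X$ of type $\nu$ with $X_{i,i+1}\neq0$ for all $i\notin D$.
\end{itemize}
\end{Lemma}

\begin{proof}
Partition $X$ at the zeros of its superdiagonal. Each diagonal block is similar to a single Jordan block. The rank of $X^j$ is at least the sum of the ranks of its diagonal blocks. This proves (a).

For (b), let $\alpha_1,\ldots,\alpha_l$ be the lengths of the pieces, in order. Since $\pi(D)\trianglelefteq\nu$, there is a semistandard tableau of shape $\nu$ and content $\alpha$~\cite[\S2.2]{Fulton}. Thus there are partitions $\emptyset=\nu^0,\nu^1,\ldots,\nu^l=\nu$ with $|\nu^j|-|\nu^{j-1}|=\alpha_j$ and $\nu^j_i\geq\nu^{j-1}_i\geq\nu^j_{i+1}$ for all $i$.

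Put $\kappa=\nu^{l-1}$. Let $M$ be the direct sum of cyclic $\C[x]$-modules with generators $g_i$ and relations $x^{\nu_i}g_i=0$, where $g_i=0$ if $\nu_i=0$. Let $M'$ be generated by the elements $x^{\nu_i-\kappa_i}g_i-g_{i+1}$. The $i$th of these is annihilated by $x^{\kappa_i}$, so $M'$ is a quotient of a module of type $\kappa$. The module $M/M'$ is generated by $g_1$ and annihilated by $x^{\alpha_l}$. By counting dimensions, $M'$ has type $\kappa$ and $M/M'$ is cyclic of dimension $\alpha_l$.

Repeating this gives a chain of submodules with cyclic quotients of dimensions $\alpha_1,\ldots,\alpha_l$. Lift a Jordan chain from each quotient, and let $X$ be the matrix of $x$ in the resulting basis.\eop
\end{proof}

In a \emph{tournament}, every two players meet once and one of them wins. The \emph{score} of a player is the number of games won. By Landau's theorem~\cite{Landau}, $n$ integers are the scores of a tournament if and only if their sum is $\binom n2$ and any $k$ of them have sum at least $\binom k2$. We need a version for some of the players.

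\begin{Lemma}\label{lem:score}
Let $s_1\leq\cdots\leq s_m$ be integers and let $r=n-m\geq0$. The following are equivalent.
\begin{itemize}
\item[(a)] The $s_i$ are the scores of $m$ players in a tournament with $n$ players.
\item[(b)] For $1\leq k\leq m$,
\begin{equation}\label{eq:landau}
\sum_{i\leq k}s_i\geq\binom k2,\qquad \sum_{i>m-k}s_i\leq\binom k2+k(n-k).
\end{equation}
\item[(c)] There are integers $1\leq c\leq m$ and $0\leq r_1\leq r$ such that, with
\begin{equation}\label{eq:p}
p_i=\begin{cases}i,&i<c,\\ c+r_1,&i=c,\\ i+r,&i>c,\end{cases}
\qquad d_i=s_i-p_i+1,
\end{equation}
we have
\begin{equation}\label{eq:d}
d_1+\cdots+d_k\geq0\quad(1\leq k<m),\qquad d_1+\cdots+d_m=0.
\end{equation}
\end{itemize}
\end{Lemma}

\begin{proof}
Any $k$ players have $\binom k2$ games among themselves and $k(n-k)$ games against the others. Hence (a) implies (b).

Assume (b). The integer $\sum_i s_i-\binom m2$ lies between $0$ and $mr$, so it can be written as $(m-c)r+r_1$ with $c$ and $r_1$ in the stated ranges. Then $\sum_i d_i=0$. For $k<c$, the first inequality in~\eqref{eq:landau} gives $\sum_{i\leq k}d_i\geq0$. For $c\leq k<m$, the second inequality, with $m-k$ in place of $k$, gives $\sum_{i>k}d_i\leq0$. This proves (c).

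Assume (c), and adjoin to the $s_i$ the numbers $p-1$ for $p\in\{1,\ldots,n\}\setminus\{p_1,\ldots,p_m\}$. The total is $\binom n2$. Any $j$ of the $s_i$ have sum at least $\sum_{i\leq j}(p_i-1)$. So the sum of any $k$ members of the enlarged list is at least a sum of $k$ distinct nonnegative integers. Landau's theorem gives (a).\eop
\end{proof}

\section{The Jordan Profile of a Given Shift}

Replacing $A$ by $A-\lambda_0I$, we assume in all proofs that $\lambda_0=0$. We write $t$ for the target, $r=n-m$, and $\K=\C(t)$.

The \emph{degree} of a rational function is the degree of its numerator minus that of its denominator. The degree of a vector or matrix is the largest degree of an entry. A matrix is \emph{proper} if its degree is at most $0$, and \emph{biproper} if it also has a proper inverse. Multiplication by a biproper matrix preserves degrees. A polynomial matrix is \emph{unimodular} if it has a polynomial inverse.

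Let $W$ be a $k$-dimensional subspace of $\K^n$. The exterior product of a basis of $W$, that is, its vector of $k\times k$ minors, can be scaled to a polynomial vector that vanishes at no point of $\C$. This vector is unique up to a constant factor, and we call its degree $\deg W$. Thus $\deg W\geq0$, with equality exactly when $W$ has a constant basis.

Let $E$ be an $m$-fold shift and put $N=A+tE-tI$. Over $\K$, the eigenvalue $0$ of $N$ has algebraic multiplicity $m$. It has geometric multiplicity one, because $N(0)=A$ has rank $n-1$. Hence $W_k=\ker N^k\subseteq\K^n$ has dimension $k$ for $0\leq k\leq m$. We define the \emph{scores} of $E$ by
\begin{equation}\label{eq:scores}
s_1+\cdots+s_k=\binom k2+\deg W_k,\qquad 1\leq k\leq m.
\end{equation}
The shifts in~\cite{CL} keep the first $\lfloor m/2\rfloor$ vectors of the Jordan chain fixed. In this language, they have $s_i=i-1$ for $i\leq m/2$.

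\begin{Theorem}\label{thm:nec}
Let $E$ be an $m$-fold shift with scores $s_1,\ldots,s_m$. Then:
\begin{itemize}
\item[(a)] $s_1\leq\cdots\leq s_m$, and these are the scores of $m$ players in a tournament with $n$ players;
\item[(b)] there are cut sets $D(\lambda)$, $\lambda\in\Omega$, compatible with $\nu_E(\lambda)$, such that each $i\in\{1,\ldots,m-1\}$ lies in at most $s_{i+1}-s_i$ of them.
\end{itemize}
\end{Theorem}

\begin{proof}
The polynomials and the proper rational functions both form principal ideal domains with fraction field $\K$. We can therefore choose $n\times m$ matrices $V$ and $V_\infty$ whose first $k$ columns span $W_k$ for each $k$, such that $V$ is part of a unimodular matrix and $V_\infty$ is part of a biproper matrix. Then $V=V_\infty\Gamma$ with $\Gamma$ upper triangular. Taking exterior products of the first $k$ columns gives $\deg W_k=\sum_{i\leq k}\deg\Gamma_{ii}$. Thus
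\begin{equation}\label{eq:gamma}
\deg\Gamma_{ii}=s_i-i+1.
\end{equation}

We have $NV=VX$, where $X$ is a strictly upper triangular polynomial matrix. Its entries $\psi_i=X_{i,i+1}$ are nonzero, since $X$ is similar over $\K$ to a single Jordan block. Also $NV_\infty=V_\infty\Gamma X\Gamma^{-1}$, and $V_\infty$ has a proper left inverse. Hence $\Gamma X\Gamma^{-1}$ has degree at most one. Its $(i,i+1)$ entry is $\Gamma_{ii}\psi_i/\Gamma_{i+1,i+1}$, so~\eqref{eq:gamma} gives
\[
0\leq\deg\psi_i\leq s_{i+1}-s_i.
\]
For $\lambda\in\Omega$, the columns of $V(\lambda)$ are independent, so they span the generalized eigenspace of $A_\lambda$ at $\lambda$. Therefore $X(\lambda)$ has type $\nu_E(\lambda)$. By Lemma~\ref{lem:cut}(a), the sets $D(\lambda)=\{i:\psi_i(\lambda)=0\}$ satisfy (b).

It remains to check~\eqref{eq:landau}. The first inequality says that $\deg W_k\geq0$. For the second, the polynomial matrix $q(A+tE)$ has degree at most $r$, and its range over $\K$ is $W_m$. So
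\[
q(A+tE)=VC=V_\infty\Gamma C,
\]
where $C$ is a polynomial matrix of rank $m$ and $\deg(\Gamma C)\leq r$. Choose a nonzero $k\times k$ minor in the last $k$ rows of $C$. The corresponding minor of $\Gamma C$ is this polynomial times $\prod_{i>m-k}\Gamma_{ii}$. Hence $\sum_{i>m-k}(s_i-i+1)\leq kr$, which is the second inequality in~\eqref{eq:landau}. Lemma~\ref{lem:score} now gives (a).\eop
\end{proof}

\begin{example}
Let $A=J_3(0)$ and $E=I+e_2e_1^\top-e_3e_2^\top$. Then
\[
N=\begin{bmatrix}0&1&0\\ t&0&1\\ 0&-t&0\end{bmatrix}
\]
is a classical nilpotent pencil that is not triangularizable. Here $W_1$ is spanned by $(1,0,-t)^\top$, and $W_2$ by this vector and $e_2$. The scores are $(1,1,1)$, those of a cyclic tournament. Both gaps are zero, so the Jordan block never breaks.
\end{example}

\section{Shifts with a Prescribed Jordan Profile}

To prove the converse, we first build a triangular polynomial matrix of high degree that has the required Jordan forms. We then reduce its degree to one by a unimodular similarity, which preserves the Jordan form at every $t\in\C$. The tournament inequalities are what make this reduction possible, so we begin with it.

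Let $T$ be an upper triangular $n\times n$ polynomial matrix. Suppose that $T_{pp}=t$ at certain \emph{marked} positions $p_1<\cdots<p_m$, that its other diagonal entries are constants, and that $N=T-tI$ has rank $n-1$ over $\K$. Let $q(x)$ be the product of the $x-T_{pp}$ over the unmarked positions. Choose a Jordan chain $w_1,\ldots,w_m$ over $\K$, so that $w_1\neq0$, $Nw_1=0$ and $Nw_{i+1}=w_i$. Let $W_i=\ker N^i$ be the span of $w_1,\ldots,w_i$.

Identify $\K^l$ with the span of the first $l$ coordinate vectors. The subspace $W_m\cap\K^l$ is invariant under $N$, and its dimension is the number $i$ of marked positions up to $l$. Hence it equals $W_i$. In particular, the last nonzero coordinate of $w_i$ is in position $p_i$. We denote this coordinate by $\omega_i$.

\begin{Theorem}\label{thm:red}
Let $T$ be as above. Let $F$ be an invertible upper triangular matrix over $\K$ such that $\deg F_{pp}=0$ for unmarked $p$, and such that the numbers $d_i=\deg F_{p_ip_i}$ satisfy~\eqref{eq:d}. Then there are a unit upper triangular matrix $Z$ over $\K$ commuting with $T$ and a unimodular matrix $U$ for which
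\[
\deg(FZU-I)<0.
\]
If also $\deg(FTF^{-1})\leq1$, then $U^{-1}TU$ is a polynomial matrix of degree at most one, and its coefficient of $t$ is $\lim_{t\to\infty}t^{-1}FTF^{-1}$.
\end{Theorem}

\begin{proof}
Write $[\,\cdot\,]_+$ for the polynomial part of a rational function or vector. For an upper triangular $H$ over $\K$, define the Toeplitz operator
\[
\cT_l(H):\C[t]^l\to\C[t]^l,\qquad y\mapsto[Hy]_+ .
\]
If a scalar $\varphi$ has degree $d$, then $[\varphi t^j]_+$ has degree $j+d$ when $j+d\geq0$ and is zero otherwise. So $y\mapsto[\varphi y]_+$ is injective with cokernel of dimension $d$ if $d\geq0$, and it is surjective with kernel of dimension $-d$ if $d\leq0$.

Let $\mathcal Z$ be the group of unit upper triangular matrices over $\K$ that commute with $T$. The index of a triangular operator is the sum of the indices of its diagonal entries. Hence, for $H\in F\mathcal Z$,
\begin{equation}\label{eq:index}
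\dim\operatorname{coker}\cT_l(H)-\dim\ker\cT_l(H)=\sum_{p_i\leq l}d_i\geq0,
\end{equation}
and the sum is zero for $l=n$.

We prove by induction on $l$ that $\cT_l(H)$ is injective for some $H\in F\mathcal Z$. The case $l=0$ is trivial. Among those $H\in F\mathcal Z$ for which $\cT_{l-1}(H)$ is injective, choose one that minimizes $\dim\ker\cT_l(H)$. Suppose that this kernel contains a vector $x\neq0$. Then $x_l\neq0$ and $[H_{ll}x_l]_+=0$. So $\deg H_{ll}<0$, and $l=p_i$ for some $i$.

We claim that
\begin{equation}\label{eq:w}
[Hw]_+\notin\operatorname{im}\cT_l(H)\qquad\mbox{for some }w\in W_{i-1}.
\end{equation}
Suppose not. Then for each $p\leq l$, the image contains a vector of $\C[t]^p$ with any prescribed polynomial as its $p$th coordinate. Indeed, if $p=p_j$ with $j<i$, use $[Hw]_+$ for a suitable rational multiple $w$ of $w_j$. For every other $p\leq l$ we have $\deg H_{pp}\leq0$, and the scalar operator is surjective. It follows that $\cT_l(H)$ is surjective. Since its kernel is nonzero, this contradicts~\eqref{eq:index} and proves the claim.

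The vector $q(T)x$ lies in $W_m\cap\K^l=W_i$, and its $l$th coordinate is $q(t)x_l\neq0$. So the vectors $N^jq(T)x$ with $1\leq j<i$ span $W_{i-1}$. The vector $w$ in~\eqref{eq:w} is therefore $Yx$, where $Y$ is a $\K$-linear combination of the matrices $N^jq(T)$ with $j\geq1$. This $Y$ is strictly upper triangular and commutes with $T$. Thus $H_\varepsilon=H(I+\varepsilon Y)$ belongs to $F\mathcal Z$ for every $\varepsilon\in\C$.

Since $Y$ is nilpotent, $\deg H_\varepsilon^{-1}$ is bounded independently of $\varepsilon$. A vector $y$ in $\ker\cT_l(H_\varepsilon)$ satisfies $\deg(H_\varepsilon y)<0$. Hence all these kernels lie in one finite-dimensional space $\mathcal P\subset\C[t]^l$. Choose $y_1,\ldots,y_\rho\in\mathcal P$ whose images under $\cT_l(H)$ form a basis of $\cT_l(H)\mathcal P$. By~\eqref{eq:w}, for small $\varepsilon\neq0$ the vectors
\[
\cT_l(H_\varepsilon)y_1,\ \ldots,\ \cT_l(H_\varepsilon)y_\rho,\qquad
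\varepsilon^{-1}\cT_l(H_\varepsilon)x=[Hw]_+
\]
are independent. So $\cT_l(H_\varepsilon)$ has a smaller kernel than $\cT_l(H)$. For small $\varepsilon$, the operator $\cT_{l-1}(H_\varepsilon)$ is still injective on $\mathcal P\cap\C[t]^{l-1}$, and hence injective. This contradicts the choice of $H$ and completes the induction.

For $l=n$ we obtain $H=FZ$ with $\cT_n(H)$ injective, and hence bijective by~\eqref{eq:index}. Let $U$ be the polynomial matrix with $[HU]_+=I$. Then $HU$ is biproper and $\deg\det U=-\deg\det H=0$, so $U$ is unimodular. The last assertion follows from
\[
U^{-1}TU=(HU)^{-1}(FTF^{-1})(HU).
\]
\eop
\end{proof}

We return to the given matrix $A$ and its polynomial $q$. The next lemma places all the eigenvalues that stay fixed, together with one moving eigenvalue, in a single pencil. Let $A^\flat$ be the matrix of order $r+1$ obtained from the Jordan form of $A$ by reducing the size of the block at $0$ by $m-1$.

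\begin{Lemma}\label{lem:P}
Let $0\leq r_1\leq r$ and $h=r_1+1$. There is an upper triangular pencil $P(t)$ of order $r+1$, with $P_{hh}=t$ and all other diagonal entries constant, that has the following properties.
\begin{itemize}
\item[(a)] $P(0)$ is similar to $A^\flat$, and $tI-P(t)$ has rank $r$ at every $t\in\C$.
\item[(b)] Put $q_1=\prod_{j<h}(t-P_{jj})$. There are polynomial vectors $u$ and $v$, vanishing nowhere, such that
\[
Pv=tv,\qquad u^\top P=tu^\top,\qquad u^\top v=q(t),\qquad v_h=q_1,\qquad\deg v=r_1.
\]
\item[(c)] If $A$ is nonderogatory, then $P_{hh}$ is the only nonconstant entry of $P$.
\end{itemize}
\end{Lemma}

\begin{proof}
For $r=0$ take $P=t$ and $u=v=1$. Otherwise, by Schur's theorem, there is an upper triangular $P_0$ similar to $A^\flat$ whose $h$th diagonal entry is $0$. Put
\[
P(t)=P_0+t\bigl(e_he_h^\top+\tau J_{r+1}(0)\bigr).
\]
Let $\mu$ be a nonzero root of $q$. Delete the first column and the last row of $\mu I-P(\mu)$. The resulting minor is a polynomial in $\tau$ with leading term $(-\mu\tau)^r$. Choose $\tau$ so that none of these finitely many minors vanishes. If $A$ is nonderogatory, we take $P_0$ bidiagonal with unit superdiagonal and $\tau=0$, and the minors are then $\pm1$.

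The rank of $tI-P(t)$ is now $r$ at the nonzero roots of $q$. It is $r$ at $t=0$ because $\lambda_0$ has geometric multiplicity one. It is $r$ at the remaining points because exactly one diagonal entry vanishes there. This proves (a) and (c).

Put $q_2=\prod_{j>h}(t-P_{jj})$, so that $q=q_1q_2$. Let $v$ and $u$ be the right and left null vectors of $tI-P$ over $\K$ with $v_h=q_1$ and $u_h=q_2$. Then $v_j=0$ for $j>h$ and $u_j=0$ for $j<h$, so $u^\top v=q$. By Cramer's rule, both vectors are polynomial and $\deg v=r_1$. The adjugate of $tI-P$ is a multiple of $vu^\top$, and comparison of the $(h,h)$ entries shows that it equals $vu^\top$. By (a), it vanishes nowhere. Hence neither $u$ nor $v$ vanishes anywhere.\eop
\end{proof}

We can now state and prove the main result.

\begin{Theorem}\label{thm:main}
Let $A\in\C^{n\times n}$, let $\lambda_0$ be an eigenvalue of geometric multiplicity one, and let $m\geq1$ be at most its algebraic multiplicity. Assign a partition $\nu(\lambda)$ of $m$ to each $\lambda\in\Omega=\C\setminus\sigma(A)$, and let $s_1,\ldots,s_m$ be integers. There is an $m$-fold shift with Jordan profile $\nu$ and scores $s_1,\ldots,s_m$ if and only if the following conditions hold:
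\begin{itemize}
\item[(a)] $s_1\leq\cdots\leq s_m$, and these are the scores of $m$ players in a tournament with $n$ players;
\item[(b)] there are cut sets $D(\lambda)$ compatible with $\nu(\lambda)$ such that
\begin{equation}\label{eq:gap}
\#\{\lambda\in\Omega: i\in D(\lambda)\}\leq s_{i+1}-s_i,\qquad 1\leq i<m.
\end{equation}
\end{itemize}
If these conditions hold and $A$ is nonderogatory, the shift can be chosen of rank $m$, which is the least possible.
\end{Theorem}

\begin{proof}
Necessity is Theorem~\ref{thm:nec}. Assume (a) and (b). Take $c$, $r_1$, $p_i$, $d_i$ from Lemma~\ref{lem:score}(c), and take $P$, $u$, $v$, $h$, $q_1$ from Lemma~\ref{lem:P}.

\smallskip
\emph{Step 1. A triangular model.}
By Lemma~\ref{lem:cut}(b), for each $\lambda\in\Omega$ there is a strictly upper triangular matrix $X_\lambda$ of type $\nu(\lambda)$ whose superdiagonal zeros lie in $D(\lambda)$. Shrink $D(\lambda)$ to the set of these zeros. This preserves~\eqref{eq:gap}. The set $\Lambda=\{\lambda\in\Omega:D(\lambda)\neq\emptyset\}$ is finite, and $\nu(\lambda)=(m)$ outside it. Put
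\[
\psi_i(t)=\prod_{\lambda:\ i\in D(\lambda)}(t-\lambda),\qquad\mbox{so that}\quad\deg\psi_i\leq s_{i+1}-s_i.
\]

Since $u$ and $v$ vanish nowhere, there are polynomial vectors $f$ and $g_1$ with $f^\top v=u^\top g_1=1$. Let $g_0$ be a polynomial vector that agrees with $v/q$ on $\Lambda$, and put $g=g_0+(1-u^\top g_0)g_1$. Then $u^\top g=1$, and $g=v/q$ on $\Lambda$.

Let $X$ be a strictly upper triangular $m\times m$ polynomial matrix with superdiagonal $\psi_1,\ldots,\psi_{m-1}$. Its other entries are chosen below. Partition it into blocks $X^{jk}$ according to the sizes $c-1$, $1$, $m-c$, and define
\[
T=\begin{bmatrix}tI+X^{11}&X^{12}f^\top&X^{13}\\ 0&P&gX^{23}\\ 0&0&tI+X^{33}\end{bmatrix},\qquad N=T-tI.
\]
Blocks of size zero are omitted. The matrix $T$ is upper triangular, its marked positions are the $p_i$ of~\eqref{eq:p}, and its characteristic polynomial is $(x-t)^mq(x)$.

At $t=\lambda\in\Lambda$, the vectors with blocks $(y_1,\gamma v,y_3)$ form an $m$-dimensional invariant subspace. In the coordinates $(y_1,\gamma,y_3)$, the matrix $N(\lambda)$ acts on it as
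\begin{equation}\label{eq:local}
\begin{bmatrix}X^{11}&X^{12}&X^{13}\\ 0&0&X^{23}/q\\ 0&0&X^{33}\end{bmatrix}(\lambda).
\end{equation}
So this subspace is the generalized eigenspace of $T(\lambda)$ at $\lambda$. The superdiagonals of~\eqref{eq:local} and $X_\lambda$ have the same zeros, and after a diagonal similarity of $X_\lambda$ they are equal. Choose the remaining entries of $X$ by interpolation so that~\eqref{eq:local} equals $X_\lambda$ for every $\lambda\in\Lambda$.

At every $t\in\C\setminus\Lambda$, the matrix $N(t)$ has rank $n-1$. To see this, let $(y_1,y_2,y_3)$ be in its kernel, and note that no $\psi_i(t)$ is zero. The third block row shows that only the first coordinate of $y_3$ can be nonzero. Multiplying the second block row by $u^\top$ shows that this coordinate is zero as well. Hence $y_2=\gamma v$ by Lemma~\ref{lem:P}. The first block row then says that $(y_1,\gamma)$ is in the kernel of the leading $c\times c$ block of $X(t)$, which is one-dimensional.

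Thus $T(\lambda)$ has Jordan blocks of sizes $\nu(\lambda)$ at $\lambda$ for every $\lambda\in\Omega$. Moreover, $T(0)$ has a single Jordan block at $0$. At the nonzero eigenvalues it has the same Jordan blocks as $P(0)$, because its other diagonal blocks are nilpotent. So $T(0)$ is similar to $A$.

\smallskip
\emph{Step 2. Reduction to a pencil.}
Use the notation $w_i$, $W_i$, $\omega_i$ introduced before Theorem~\ref{thm:red}. Let $\chi_i=1$ for $i<c$, let $\chi_c=q_1$, and let $\chi_i=q$ for $i>c$. Then $\deg\chi_i=p_i-i$. We claim that
\begin{equation}\label{eq:omega}
\frac{\omega_i}{\chi_i}=\psi_i\,\frac{\omega_{i+1}}{\chi_{i+1}},\qquad 1\leq i<m.
\end{equation}
For $i\neq c-1,c$, this is coordinate $p_i$ of $Nw_{i+1}=w_i$. The middle block of $w_c$ is annihilated by $P-tI$, so it equals $(\omega_c/q_1)v$. Since $f^\top v=1$, coordinate $c-1$ of $Nw_c=w_{c-1}$ gives the case $i=c-1$. Multiplying the middle block of $Nw_{c+1}=w_c$ by $u^\top$ gives $\psi_c\omega_{c+1}=(\omega_c/q_1)q$, which is the case $i=c$.

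Let $\Pi$ be the spectral projector of $T$ onto $W_m$. It is a polynomial in $T$ over $\K$, with poles only at roots of $q$. It is upper triangular, with diagonal entries $1$ at the marked positions and $0$ elsewhere. Define an invertible upper triangular matrix $G$ by
\[
Ge_{p_i}=t^{-d_i}w_i/\omega_i,\qquad Ge_p=(I-\Pi)e_p\quad\mbox{for unmarked }p.
\]
Then $F=G^{-1}$ has diagonal entries $t^{d_i}$ at the marked positions and $1$ elsewhere.

We check that $G^{-1}TG$ has degree at most one. For the marked columns, $NGe_{p_1}=0$ and
\[
NGe_{p_{i+1}}=t^{d_i-d_{i+1}}\frac{\omega_i}{\omega_{i+1}}\,Ge_{p_i}.
\]
By~\eqref{eq:p} and~\eqref{eq:omega}, this coefficient has degree
\[
1+\deg\psi_i-(s_{i+1}-s_i)\leq1.
\]
An unmarked position has the form $p=c-1+j$, where $1\leq j\leq r+1$ and $j\neq h$. The matrix $I-\Pi$ annihilates $\K^{c-1}=W_{c-1}$ and the vector $(0,v,0)\in W_c$. Therefore
\[
TGe_p=(I-\Pi)Te_p=(I-\Pi)\bigl(0,\ Pe_j-P_{hj}\,v/q_1,\ 0\bigr).
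\]
The vector in parentheses is zero at all marked positions, so it is column $p$ of $G^{-1}TG$. It has degree at most one because $v/q_1$ is proper. If $A$ is nonderogatory, it is proper by Lemma~\ref{lem:P}(c).

Theorem~\ref{thm:red} now gives $Z$ and $U$ with $U^{-1}TU=A'+tE'$. For each $t\in\C$ this matrix is similar to $T(t)$. In particular $A'$ is similar to $A$, and a constant similarity turns the pencil into $A+tE$. By Step~1, $E$ is an $m$-fold shift with profile $\nu$.

If $A$ is nonderogatory, then $E'=\lim_{t\to\infty}t^{-1}G^{-1}TG$ has at most $m$ nonzero columns. On the other hand, \eqref{eq:def} implies that every $m$-fold shift has characteristic polynomial $(x-1)^mx^r$, and so has rank at least $m$.

\smallskip
\emph{Step 3. The scores.}
Put
\[
\xi_k=\frac{w_1}{\omega_1}\wedge\cdots\wedge\frac{w_k}{\omega_k}.
\]
This is the generator of $\bigwedge^kW_k$ whose coordinate indexed by $(p_1,\ldots,p_k)$ is $1$. So it does not depend on the chain, and it equals $\Pi e_{p_1}\wedge\cdots\wedge\Pi e_{p_k}$. We claim that $\eta_k=\chi_1\cdots\chi_k\,\xi_k$ is polynomial and vanishes nowhere.

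Away from the roots of $q$, this follows from the expression in terms of $\Pi$. Let $\mu$ be a root of $q$. Then $\mu\notin\Lambda$, so $N(\mu)$ has rank $n-1$. By the Smith form of $N$, every vector in its range with no pole at $\mu$ has a preimage with no pole at $\mu$. Start from $w_1=e_1$ if $c>1$, and from $w_1=(v,0)$ if $c=1$. We obtain a chain with no pole at $\mu$, with $w_1(\mu)\neq0$ and $\omega_1=\chi_1$. Its values at $\mu$ form a Jordan chain of $N(\mu)$, so they are independent. By~\eqref{eq:omega}, each $\omega_i/\chi_i$ is finite and nonzero at $\mu$. Hence $\eta_k$ is finite and nonzero at $\mu$, as claimed.

For the pencil $A'+tE'$, the $k$th kernel is $U^{-1}W_k$, and its degree is that of $(\bigwedge^kU^{-1})\eta_k$. Write $U^{-1}=(FZU)^{-1}FZ$. The first factor is biproper. The matrix $Z$ preserves $W_k$ and is unipotent, so it fixes $\xi_k$. Finally, $Fw_i/\omega_i=t^{d_i}e_{p_i}$. Therefore
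\[
\deg(U^{-1}W_k)=\sum_{i\leq k}(\deg\chi_i+d_i)=\sum_{i\leq k}s_i-\binom k2.
\]
By~\eqref{eq:scores}, the scores of $E$ are $s_1,\ldots,s_m$.\eop
\end{proof}

\section{Eigenstructures That Can Occur Together}

Theorem~\ref{thm:main} reduces questions about profiles to finite counting problems. We keep its hypotheses on $A$, $\lambda_0$ and $m$. Note that any $m$ distinct integers in $\{0,\ldots,n-1\}$ occur as scores in the transitive tournament.

\begin{Corollary}\label{cor:geo}
Let $\gamma:\Omega\to\{1,\ldots,m\}$. There is an $m$-fold shift for which $\lambda$ is an eigenvalue of $A_\lambda$ of geometric multiplicity $\gamma(\lambda)$, for every $\lambda\in\Omega$, if and only if
\[
\sum_{\lambda\in\Omega}(\gamma(\lambda)-1)\leq n-1.
\]
\end{Corollary}

\begin{proof}
For a given shift we have $|D(\lambda)|\geq\gamma(\lambda)-1$, and summing~\eqref{eq:gap} gives $\sum_\lambda|D(\lambda)|\leq s_m-s_1\leq n-1$.

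For the converse we may assume that $m\geq2$. Write down the first $n-1$ terms of the periodic sequence $1,\ldots,m-1,1,\ldots,m-1,\ldots$. Let $s_1=0$, and let $s_{i+1}-s_i$ be the number of occurrences of $i$. The $s_i$ are distinct elements of $\{0,\ldots,n-1\}$. Take disjoint segments of the sequence of lengths $\gamma(\lambda)-1$. Let $D(\lambda)$ be the set of entries in the corresponding segment, and apply Theorem~\ref{thm:main} with $\nu(\lambda)=\pi(D(\lambda))$.\eop
\end{proof}

\begin{Corollary}\label{cor:rect}
Let $m=ab$ with $b\geq2$, and let $\lambda_1,\ldots,\lambda_\ell\in\Omega$ be distinct. There is an $m$-fold shift that has $b$ Jordan blocks of size $a$ at each of these targets if and only if
\[
\ell\leq\frac{n-a}{b-1}.
\]
\end{Corollary}

\begin{proof}
Each $D(\lambda_j)$ meets every set of $a$ consecutive integers in $\{1,\ldots,m-1\}$. Hence~\eqref{eq:gap} gives $s_{m-a+i}-s_i\geq\ell(b-1)$ for $1\leq i\leq a$. By~\eqref{eq:landau} with $k=a$, these $a$ differences have sum at most $a(n-a)$. This proves necessity.

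For sufficiency we may add targets and assume that $\ell=\lfloor(n-a)/(b-1)\rfloor$. Then $\ell\geq a$. Put
\[
s_{ja+i}=j\ell+i-1,\qquad 0\leq j<b,\quad 1\leq i\leq a.
\]
These are distinct elements of $\{0,\ldots,n-1\}$. As cut sets, use each nonzero residue class modulo $a$ once and the zero class $\ell-a+1$ times. All their pieces have length at most $a$, so they are compatible with $(a,\ldots,a)$, and~\eqref{eq:gap} holds with equality.\eop
\end{proof}

For $m=2k$, the form $J_k\oplus J_k$ considered in~\cite{CL} can therefore occur at $n-k$ targets and at no more. For $m\geq2$, the shifted eigenvalue can be semisimple at $\lfloor(n-1)/(m-1)\rfloor$ targets and at no more.

\begin{example}
The block sizes cannot be limited to those in Theorem~3.2 of the arXiv version of~\cite{CL}, which lists only $J_{2k}$ and $J_k\oplus J_k$ for the even case. In the notation of that paper, take $A=J_4(0)$, $V=[e_1\ e_2]$, $U=L=[e_4\ e_3]$ and $R=[e_1+e_3\ \ e_2-e_3]$. Then $E=VR^*+LU^*=I+(e_1-e_2)e_3^\top$, and $\nu_E(1)=(3,1)$.
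\end{example}

\begin{example}
Let $n=m=6$. Four targets of type $(5,1)$ and one of type $(3,3)$ can occur together, with scores $0,1,\ldots,5$. Three targets of type $(5,1)$ and two of type $(3,3)$ cannot, although they satisfy the bounds of Corollaries~\ref{cor:geo} and~\ref{cor:rect}. Indeed, five nonempty cut sets force $s_1=0$ and $s_6=5$, and each set must be a singleton. The only singleton compatible with $(3,3)$ is $\{3\}$, so $s_4-s_3\geq2$. But~\eqref{eq:landau} with $k=3$ gives $s_3\geq2$ and $s_4\leq3$.
\end{example}

When $A=J_n(0)$ and $m=n$, the shifts of~\cite{CL} are upper triangular. Our last result shows that this is a real restriction. A \emph{pinwheel schedule} for positive integers $a_1,\ldots,a_\ell$ is a family of disjoint sets $D_1,\ldots,D_\ell$ of positive integers such that $D_j$ meets every set of $a_j$ consecutive positive integers~\cite{Holte}. A schedule exists whenever $\sum_j1/a_j\leq5/6$~\cite{Kaw}, but none exists for $(2,3,a)$, whatever the value of $a$.

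\begin{Corollary}\label{cor:pin}
Let $a_1,\ldots,a_\ell$ be positive integers and let $\lambda_1,\ldots,\lambda_\ell$ be distinct nonzero numbers. Consider the $n$-fold shifts of $A=J_n(0)$ that satisfy
\[
(A_{\lambda_j}-\lambda_jI)^{a_j}=0,\qquad 1\leq j\leq\ell.
\]
\begin{itemize}
\item[(a)] Such shifts exist for infinitely many $n$ if and only if $\sum_j1/a_j\leq1$.
\item[(b)] Upper triangular ones exist for infinitely many $n$ if and only if there is a pinwheel schedule for $a_1,\ldots,a_\ell$.
\end{itemize}
\end{Corollary}

\begin{proof}
At $\lambda_j$ there are at least $n/a_j$ Jordan blocks. Corollary~\ref{cor:geo} gives $\sum_j(n/a_j-1)\leq n-1$, and necessity in (a) follows as $n\to\infty$.

For sufficiency, let $L$ be a common multiple of the $a_j$. By appending copies of $L$ to the list, with new targets, we may assume that $\sum_j1/a_j=1$. If $\ell$ is odd, put all $\theta_j=0$. If $\ell$ is even, then some $a_j$ is even, as one sees by clearing denominators. In that case put $\theta_j=a_j/2$ for one such $j$ and $\theta_j=0$ for the others. The integer sequence
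\[
\beta_i=\sum_j\left\lfloor\frac{i-\theta_j}{a_j}\right\rfloor-i
\]
has period $L$, and its mean $\bar\beta=-(\ell-1)/2-\sum_j\theta_j/a_j$ is an integer. Choose $i_0\geq0$ to minimize the periodic partial sum $\sum_{i=1}^{i_0}(\beta_i-\bar\beta)$. For any multiple $n$ of $L$, put
\[
s_i=i-1+\beta_{i_0+i}-\bar\beta,\qquad 1\leq i\leq n.
\]
Then $\sum_{i\leq k}s_i\geq\binom k2$, with equality for $k=n$. Moreover, $s_{i+1}-s_i$ is the number of $j$ for which $a_j$ divides $i_0+i+1-\theta_j$. So the $s_i$ are the nondecreasing scores of a tournament, and~\eqref{eq:gap} holds when $D(\lambda_j)$ is the corresponding residue class modulo $a_j$. Apply Theorem~\ref{thm:main} with $\nu(\lambda_j)=\pi(D(\lambda_j))$. This proves (a).

If $E$ is upper triangular, then $A+tE-tI$ is strictly upper triangular with superdiagonal entries $1+tE_{i,i+1}$. Each of these has at most one zero. By Lemma~\ref{lem:cut}(a), the sets of entries that vanish at $\lambda_1,\ldots,\lambda_\ell$ satisfy the conditions for a schedule on $\{1,\ldots,n-1\}$. If this holds for infinitely many $n$, a diagonal argument gives a schedule on all positive integers. Conversely, given a schedule, take $E$ upper bidiagonal with unit diagonal, with $E_{i,i+1}=-1/\lambda_j$ for $i\in D_j$ and $E_{i,i+1}=0$ for the other $i$.\eop
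\end{proof}

\begin{example}
The list
\[
(1,1,2,3,4,4,7,7,8,9,10,10)
\]
satisfies Landau's conditions. Its gaps accommodate the cut sets $\{2,4,6,8,10\}$, $\{3,6,9\}$ and $\{6\}$. So one shift of $J_{12}(0)$ produces six blocks of size $2$, four blocks of size $3$, and two blocks of size $6$, at any three prescribed nonzero targets.

No upper triangular shift does this. Its three cut sets would be disjoint, and the third would contain some $i$ with $3\leq i\leq8$. The first would then contain $i-1$ and $i+1$, and the second would miss three consecutive integers.
\end{example}

\section{Conclusions and Open Problems}

For an eigenvalue of geometric multiplicity one, Theorem~\ref{thm:main} determines all the ways in which the Jordan form of the shifted eigenvalue can depend on a target outside the spectrum of $A$. The motion of the Jordan chain is recorded by the scores of a tournament, and the gaps between the scores limit how often each link can break. The eigenvalues that stay fixed matter only through their number, each one contributing a player.

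Several questions remain. If $\lambda_0$ is derogatory, the shifted eigenvalue may have several Jordan blocks at every target. The proof of Theorem~\ref{thm:red} uses a single chain and does not cover that case. If $\lambda_0$ has one block but another eigenvalue is derogatory, we have not determined which profiles are produced by shifts of rank exactly $m$. Finally, the criterion involves a choice of cut sets, and we do not know whether it can be tested in polynomial time.

\end{document}
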